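# On Universal Variable-Length Coding of Memoryless Sources Allowing Errors under the Exponential Moment Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known memoryless source, allowing a decoding error lowers the optimal rate under the exponential moment criterion from the Rényi entropy to the Shannon entropy. We determine when this gain survives if one code must serve a closed family of memoryless sources on a finite alphabet. For the moment parameter $\lambda$, it survives in full if and only if $\lambda[H(Q)-H(P)]\le D(Q\|P)$ for all members $P,Q$. For families of non-uniform sources with full support, we give the minimax redundancy to second order for every $\lambda$, and up to a constant below the critical $\lambda$. The full gain can be kept over an interval of entropies if and only if the alphabet has at least five letters.

## I. Introduction

Campbell [1] showed that the Rényi entropy of order $\alpha=1/(1+\lambda)$ governs the exponential moment $\mathbb E[\exp\{\lambda\ell\}]$ of the codeword length $\ell$ of a lossless prefix code. Kuzuoka [2] showed that the smooth Rényi entropy $H_\alpha^\varepsilon$ of Renner and Wolf [3] takes over this role when an error probability $\varepsilon$ is allowed. For a memoryless source the effect is large: any $\varepsilon\in(0,1)$ lowers the rate from $H_\alpha(P)$ to $H(P)$.

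The encoder obtains this gain by abandoning the atypical sequences that dominate the moment. But a sequence that is atypical for one source may be typical for another. This raises the following question.

*For which families of sources can a single code attain the smooth Rényi entropy of every member, and with what redundancy?*

We answer it for memoryless sources on a finite alphabet. The error constraint is imposed on each member of the family, and the moment is evaluated under each member separately.

### A. Contributions

First, we find the optimal rate for every closed family $\Theta$ (Theorem 2). The Shannon entropy is attained on all of $\Theta$ exactly when $\lambda$ is at most

$$
\lambda^*(\Theta)\triangleq\inf\left\{\frac{D(Q\|P)}{H(Q)-H(P)}:\ P,Q\in\Theta,\ H(Q)>H(P)\right\},\qquad \inf\emptyset=\infty. \tag{1}
$$

Second, we study the minimax redundancy over $H_\alpha^\varepsilon(P^n)$ for *regular* families, whose members are non-uniform and have full support. We find its terms of order $n$ and $\sqrt n$ for every $\lambda$ (Theorem 3). For $\lambda<\lambda^*(\Theta)$, it equals the logarithm of the $n^{-1/2}$-packing number of $\Theta$, up to a constant (Theorem 4). No smoothness of $\Theta$ is assumed.

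Third, we ask how many entropy values a family with $\lambda\le\lambda^*(\Theta)$ can have. With at most four letters they form a Lebesgue null set (Theorem 5). With five or more letters, there are fractal arcs of sources whose entropies fill an interval and whose redundancy is $\log n+O(1)$ (Theorem 6). No regular family with an interval of entropies has smaller redundancy, up to a constant.

### B. Related Work

For a known memoryless source, Sakai and Tan [4] expanded $H_\alpha^\varepsilon(P^n)$, and hence the optimal cost, up to $O(1)$. Theorem 4 keeps this precision for an unknown source. The mixed sources of [2] lead to a different problem, in which the error and the moment are both averaged over the components.

Universal *lossless* coding under exponential criteria was studied by Merhav [5], Sundaresan [6], and Yagli, Altuğ and Verdú [7]. There the redundancy of the whole memoryless class is logarithmic. Coding with errors under the *average* length was studied in [8], [9], and universally in [10]. Kosut and Sankar [11] obtained third-order universal bounds on quantiles of the length. We are not aware of earlier work that combines universality, decoding errors and the exponential moment of the length.

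Several tools below come from elsewhere. The functional $\lambda H(Q)-D(Q\|P)$ is familiar from guessing [12], and Christiansen et al. [13] maximized it over a typical set. The link between redundancy and metric entropy is classical for average length [14]. Our Berry–Esseen estimates follow [4], [11] and [15, Lemma 47].

The geometry belongs to the study of functions that are non-constant on an arc of critical points, due to Whitney [16] and Besicovitch and Schoenberg [17]. Lemma 3 is a borderline case of Sard's theorem (cf. Bates [18]), and Lemma 4 is a Koch-type embedding of the kind given by Assouad [19]. Neither lemma is new, and we prove them only for completeness.

### C. Paper Organization

Section II sets up the problem, and Section III gives a one-shot converse. Section IV contains the asymptotic coding theorems. Section V treats families with many entropy values, and Section VI lists what remains open. The proofs are in the appendices.

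## II. Smooth Rényi Entropy and Universal Codes

Logarithms are natural. Fix $\lambda>0$ and $\varepsilon\in(0,1)$, and put $\alpha\triangleq1/(1+\lambda)$. For a distribution $P$ on a finite set,

$$
H_\alpha^\varepsilon(P)\triangleq\frac1{1-\alpha}\log\min_\gamma\sum_x[\gamma(x)P(x)]^\alpha ,
$$

where $\gamma$ ranges over $[0,1]$-valued functions with $\sum_x\gamma(x)P(x)\ge1-\varepsilon$. Taking $\gamma\equiv1$ instead gives the Rényi entropy $H_\alpha(P)$.

A code $\Phi$ consists of a binary prefix-free codebook, an encoder and a decoder. The encoder may be stochastic. Let $\ell$ be the codeword length in nats, that is, the number of bits times $\log2$. Under the source $P$, the error probability is denoted by $\mathrm P_{\rm e}(\Phi|P)$, and the cost is

$$
L_\lambda(\Phi|P)\triangleq\frac1\lambda\log\mathbb E_P[\exp\{\lambda\ell\}].
$$

By [2, Theorems 1 and 2], the least value of $\mathbb E_P[e^{\lambda\ell}]$ subject to $\mathrm P_{\rm e}(\Phi|P)\le\varepsilon$ lies between $e^{\lambda H_\alpha^\varepsilon(P)}$ and $4^\lambda e^{\lambda H_\alpha^\varepsilon(P)}+\varepsilon2^\lambda$.

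Now let $\mathcal X$ have $k\ge2$ letters, and give the simplex of distributions on $\mathcal X$ the Euclidean norm. A *family* is a nonempty closed subset $\Theta$ of the simplex. It is *regular* if every member has full support and is not uniform.

A code $\Phi_n$ on $\mathcal X^n$ is a *$(\Theta,\varepsilon)$-code* if $\mathrm P_{\rm e}(\Phi_n|Q^n)\le\varepsilon$ for all $Q\in\Theta$. The minimax redundancy is

$$
R_n(\Theta)\triangleq\inf_{\Phi_n}\ \sup_{P\in\Theta}\bigl[L_\lambda(\Phi_n|P^n)-H_\alpha^\varepsilon(P^n)\bigr],
$$

where the infimum is over $(\Theta,\varepsilon)$-codes.

Let $V(P)$ be the variance of $-\log P(X)$ under $P$. Let $\mathcal G$ be the standard normal distribution function, and put

$$
z\triangleq\mathcal G^{-1}(1-\varepsilon),\qquad t_n(P)\triangleq nH(P)+z\sqrt{nV(P)} .
$$

For $V(P)>0$, Sakai and Tan [4, Theorem 1] proved

$$
H_\alpha^\varepsilon(P^n)=t_n(P)-\frac{1+\lambda}{2\lambda}\log n+O(1). \tag{2}
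$$

In Appendix C we check that (2) holds uniformly on a regular family.

**Remark 1.** All converses below allow stochastic encoders. All codes that we construct are deterministic.

## III. One-Shot Converse Theorem

We begin with a weighted form of the converse in [2]. The function $w$ below depends only on the code, so different sources must compete for it.

**Theorem 1.** Let $\Phi$ be a code on a finite set, and let $\gamma(x)$ be the probability that the input $x$ is decoded correctly. There is a function $w\ge0$ with $0<\sum_xw(x)\le1$ such that, for every distribution $P$ and every positive function $\omega$,

$$
L_\lambda(\Phi|P)\ge\frac1{1-\alpha}\log\sum_x\gamma(x)P(x)^\alpha\omega(x)^{1-\alpha}-\log\sum_xw(x)\omega(x). \tag{3}
$$

The proof is in Appendix A. Let $\tilde P\propto P^\alpha$ be the escort distribution of $P$. Taking $\omega\equiv1$ gives the following.

**Corollary 1.** If $\mathrm P_{\rm e}(\Phi_n|\tilde P^n)\le\varepsilon$, then

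$$
L_\lambda(\Phi_n|P^n)\ge nH_\alpha(P)-\frac{1+\lambda}{\lambda}\log\frac1{1-\varepsilon}.
$$

Thus a code that meets the error constraint for all memoryless sources improves on $nH_\alpha(P)$ by at most a constant, at every $P$.

## IV. General Formulas for a Family of Sources

### A. Optimal Rate

Put $F_P(Q)\triangleq H(Q)-D(Q\|P)/\lambda$. For $P\in\Theta$, define

$$
E_\lambda(P|\Theta)\triangleq\max_{Q\in\Theta}F_P(Q)=H_\alpha(P)-\frac{1+\lambda}{\lambda}\min_{Q\in\Theta}D(Q\|\tilde P).
$$

The second form follows by expanding $D(Q\|\tilde P)$. The two forms show that $H(P)\le E_\lambda(P|\Theta)\le H_\alpha(P)$.

**Theorem 2.** Let $\Theta$ be any family.

(a) If $\limsup_n\mathrm P_{\rm e}(\Phi_n|Q^n)<1$ for each $Q\in\Theta$, then $\liminf_n\frac1nL_\lambda(\Phi_n|P^n)\ge E_\lambda(P|\Theta)$ for each $P\in\Theta$.

(b) There are codes with $\max_{Q\in\Theta}\mathrm P_{\rm e}(\Phi_n|Q^n)\to0$ such that $\frac1nL_\lambda(\Phi_n|P^n)\to E_\lambda(P|\Theta)$ for all $P\in\Theta$ and all $\lambda>0$.

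The proof is in Appendix B. Comparing with (1) gives the criterion.

**Corollary 2.** There are $(\Theta,\varepsilon)$-codes with $\frac1nL_\lambda(\Phi_n|P^n)\to H(P)$ for every $P\in\Theta$ if and only if $\lambda\le\lambda^*(\Theta)$.

### B. Minimax Redundancy

Let $\Theta$ be regular, and put

$$
\delta(P,Q)\triangleq F_P(Q)-H(P),\qquad \Delta\triangleq\max_{P,Q\in\Theta}\delta(P,Q),\qquad M_Q\triangleq\{P\in\Theta:\delta(P,Q)=\Delta\}.
$$

Then $\Delta\ge0$, and $\Delta>0$ exactly when $\lambda>\lambda^*(\Theta)$. Let $W_Q$ be a centered Gaussian vector in $\mathbb R^k$ with covariance $\operatorname{diag}(Q)-QQ^{\mathsf T}$. With logarithms taken coordinatewise, define

$$
f_{P,Q}\triangleq-\log Q-\frac1\lambda\log\frac QP,\qquad
Y_Q\triangleq\max_{P\in M_Q}\Bigl[\langle W_Q,f_{P,Q}\rangle-z\sqrt{V(P)}\Bigr].
$$

When $M_Q\neq\emptyset$, let $\kappa_Q\triangleq\min\{r:\Pr\{Y_Q\le r\}\ge1-\varepsilon\}$. Let $\kappa$ be the supremum of $\kappa_Q$ over these $Q\in\Theta$. It is finite because $f_{P,Q}$ and $V(P)$ are bounded.

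**Theorem 3.** For every regular family and every $\lambda>0$,

$$
R_n(\Theta)=n\Delta+\kappa\sqrt n+o(\sqrt n).
$$

Below the critical value both terms vanish, and the redundancy can be found up to a constant. Let $N(\Theta,\rho)$ be the largest size of a subset of $\Theta$ with pairwise distances at least $\rho$.

**Theorem 4.** If $\Theta$ is regular and $\lambda<\lambda^*(\Theta)$, then

$$
R_n(\Theta)=\log N(\Theta,n^{-1/2})+O(1).
$$

The lower bound holds for every regular family and every $\lambda>0$.

Theorems 3 and 4 are proved in Appendices D and E.

**Remark 2.** Two sources already show three regimes. Let $\Theta=\{P,Q\}$ be regular with $H(Q)>H(P)$, and suppose that the vectors $\mathbf 1,\log P,\log Q$ are linearly independent. At $\lambda=\lambda^*(\Theta)$ we have $M_Q=\{P,Q\}$, and the two Gaussian variables defining $Y_Q$ have a positive joint density. Hence

$$
\Pr\{Y_Q\le0\}<\Pr\bigl\{\langle W_Q,-\log Q\rangle\le z\sqrt{V(Q)}\bigr\}=1-\varepsilon,
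$$

so $\kappa>0$. The redundancy is therefore bounded below $\lambda^*$, of order $\sqrt n$ at $\lambda^*$, and of order $n$ above it.

**Remark 3.** Let $\Theta$ be a regular piece of an entropy level set, with nonempty interior in that set. Then $\lambda^*=\infty$ and $N(\Theta,n^{-1/2})$ has order $n^{(k-2)/2}$. By (2) and Theorem 4, the minimax coefficient of $\log n$ in the cost is $\frac{k-3}2-\frac1{2\lambda}$. As $\lambda\to\infty$, this tends to the coefficient $\frac{k-3}{2}$ of Kosut and Sankar [11].

## V. Families with an Interval of Entropies

A fixed-length code attains the entropy on a family of constant entropy. Variable length matters when the entropy varies. Let $H(\Theta)\triangleq\{H(P):P\in\Theta\}$.

**Theorem 5.**

(a) If $k\le4$ and $\Theta$ is any family with $\lambda^*(\Theta)>0$, then $H(\Theta)$ has Lebesgue measure zero.

(b) If $\Theta$ is regular and $\lambda^*(\Theta)>0$, then the entropy is constant along every rectifiable curve in $\Theta$.

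(c) If $\Theta$ is regular and $H(\Theta)$ has positive measure, then $R_n(\Theta)\ge\log n-O(1)$.

By (b) and Theorem 3, a regular family containing a smooth curve of varying entropy has linear redundancy for every $\lambda$. Non-rectifiable curves can behave differently.

**Theorem 6.** Fix any $\lambda>0$.

(a) Let $k\ge5$ and $h\in(0,\log k)$. There is a regular family $\Theta$, homeomorphic to $[0,1]$, along which the entropy increases strictly through an interval with midpoint $h$.

(b) Let $k\ge6$, and let $I\subset(0,\log(k-1))$ be a compact interval of positive length. There is a regular family $\Theta$ with $H(\Theta)=I$.

In both cases $\Theta$ can be chosen so that

$$
\lambda^*(\Theta)>\lambda\qquad\text{and}\qquad R_n(\Theta)=\log n+O(1).
$$

Theorems 5 and 6 are proved in Appendix F. Together with Corollary 2, they give the following.

**Corollary 3.** Fix $\lambda>0$ and $\varepsilon\in(0,1)$. The following are equivalent.

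1. There are a family $\Theta$ whose entropies contain an interval of positive length, and $(\Theta,\varepsilon)$-codes with $\frac1nL_\lambda(\Phi_n|P^n)\to H(P)$ for all $P\in\Theta$.
2. The alphabet has at least five letters.

## VI. Concluding Remarks

A universal code must decode the typical sequences of every $Q\in\Theta$. Under another member $P$, these sequences contribute about $\exp\{n[\lambda H(Q)-D(Q\|P)]\}$ to the moment. Our results show that this is the only first-order obstruction. It is avoided when sources of different entropies are far enough apart in divergence. An interval of entropies can be arranged in this way exactly when the entropy level sets have dimension at least three.

Some cases remain open. Theorems 3 and 4 exclude the uniform distribution and the boundary of the simplex. When $\lambda=\lambda^*(\Theta)$ and $\kappa=0$, we only know that the redundancy lies between $\log N(\Theta,n^{-1/2})-O(1)$ and $o(\sqrt n)$. We also do not know whether Theorem 6(b) holds for five letters.

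## Appendix A. Proof of Theorem 1

Let $w(x)=2^{-j}$, where $j$ is the number of bits in the shortest codeword decoded as $x$. Put $w(x)=0$ if there is no such codeword, in which case $\gamma(x)=0$. Kraft's inequality gives $\sum_xw(x)\le1$. Keeping only correct decodings,

$$
\mathbb E_P[e^{\lambda\ell}]\ge\sum_{x:w(x)>0}P(x)\gamma(x)w(x)^{-\lambda}.
$$

Since $\gamma\le\gamma^\alpha$ and $\alpha\lambda=1-\alpha$, Hölder's inequality gives

$$
\sum\gamma P^\alpha\omega^{1-\alpha}\le\sum_{w>0}(P\gamma w^{-\lambda})^\alpha(w\omega)^{1-\alpha}\le\bigl(\mathbb E_P[e^{\lambda\ell}]\bigr)^\alpha\Bigl(\sum w\omega\Bigr)^{1-\alpha}.
$$

Take logarithms and divide by $1-\alpha$. ∎

## Appendix B. Proof of Theorem 2

From now on, $c$ and $C$ are positive constants that may change between lines. They may depend on $k,\Theta,\lambda,\varepsilon$ and on fixed auxiliary parameters, but not on $n$ or on individual sources.

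Let $T_x$ be the type of $x\in\mathcal X^n$. There are at most $(n+1)^k$ types, and the class of type $T$ has size between $(n+1)^{-k}e^{nH(T)}$ and $e^{nH(T)}$. We also use

$$
P^n(x)=e^{-n[H(T_x)+D(T_x\|P)]},\qquad \mathbb E_{P^n}\|T_{X^n}-P\|^2\le1/n. \tag{4}
$$

Given a code, call a type *served* if the average of $\gamma$ over its class is at least $1/n$. For every $Q$,

$$
Q^n\{x:T_x\text{ is served}\}\ge1-\mathrm P_{\rm e}(\Phi_n|Q^n)-1/n. \tag{5}
$$

**Lemma 1.**

(a) For every code, every served type $T$ and every $P$,
$$L_\lambda(\Phi_n|P^n)\ge nF_P(T)-C\log(n+1).$$

(b) For every set $\mathcal A$ of types, there is a deterministic code, depending only on $\mathcal A$, that is correct whenever $T_x\in\mathcal A$ and satisfies, for every $P$,
$$L_\lambda(\Phi_n|P^n)\le n\max\Bigl\{0,\max_{T\in\mathcal A}F_P(T)\Bigr\}+C\log(n+1).$$

*Proof.* (a) Use (3) with $\omega\equiv1$. The class of $T$ contributes at least $n^{-1}(n+1)^{-k}e^{(1-\alpha)nF_P(T)}$ to the first sum.

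(b) If $T_x\notin\mathcal A$, send the bit 1. Otherwise send 0, then the type, then the index of $x$ in its class. In the latter case the length is at most $nH(T_x)+C\log(n+1)$. The class of $T$ has probability at most $e^{-nD(T\|P)}$, and summing over types gives the bound. ∎

*Converse part.* Let $Q$ attain $E_\lambda(P|\Theta)$, so that $Q\ll P$. By (4), the types farther than $n^{-1/4}$ from $Q$ have $Q^n$-probability at most $n^{-1/2}$. By (5), for large $n$ there is a served type $T_n\ll Q$ within $n^{-1/4}$ of $Q$. Then $F_P(T_n)\to F_P(Q)$, and Lemma 1(a) applies.

*Direct part.* Apply Lemma 1(b) to the types within $n^{-1/4}$ of $\Theta$. By (4), the error probability is at most $n^{-1/2}$ on $\Theta$. Since $F_P$ is upper semicontinuous, $\Theta$ is compact and $E_\lambda(P|\Theta)\ge0$, we get $\limsup_n\frac1nL_\lambda(\Phi_n|P^n)\le E_\lambda(P|\Theta)$. The converse part turns this into a limit. ∎

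## Appendix C. Uniform Gaussian Approximation

For $P,Q$ of full support and any distribution $T$, we have

$$
D(T\|P)=D(T\|Q)+D(Q\|P)+\langle T-Q,\log(Q/P)\rangle, \tag{6}
$$

$$
\tfrac12\|T-P\|^2\le D(T\|P)\le\|T-P\|^2/\min_aP(a). \tag{7}
$$

The bounds in (7) are Pinsker's inequality and the $\chi^2$ bound. On a regular family, $H$, $V$ and $\min_aP(a)$ are bounded away from zero, and $\log P$ and $\sqrt{V(P)}$ are Lipschitz functions of $P$.

**Lemma 2.** Let $\Theta$ be regular and $K\ge0$. There are constants $b,B,n_0$ with the following property. Let $n\ge n_0$, let $P\in\Theta$, and let $X^n\sim P^n$ have type $T$. Let $Z=Z(X^n)$ satisfy

$$
|Z+\log P^n(X^n)|\le Kn\|T-P\|^2. \tag{8}
$$

Then:

(a) $\Pr\{Z>t_n(P)+b\}\le\varepsilon-n^{-1/2}$.

(b) For all $s>0$ and $\tau\in\mathbb R$,
$$\mathbb E\bigl[e^{s(Z-\tau)}\mathbf 1\{Z\le\tau\}\bigr]\le\frac{B}{(1-e^{-s})\sqrt n}.$$

(c) If $0\le\gamma\le1$ and $\mathbb E[\gamma(X^n)]\ge1-\varepsilon$, then
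$$\mathbb E\bigl[\gamma(X^n)e^{(1-\alpha)Z}\bigr]\ge n^{-1/2}e^{(1-\alpha)(t_n(P)-b)}.$$

*Proof.* We use the following consequence of Chen and Shao [20, Theorem 2.1]. Let $X_1,\dots,X_n$ be independent. Let $g_i=g_i(X_i)$ be centered with $\sum_i\mathbb Eg_i^2=1$, and put $W=\sum_ig_i$. Let $U$ be a function of $X^n$, and let $U_i$ be a function of $(X_j)_{j\ne i}$. Then

$$
\sup_v|\Pr\{W+U\le v\}-\mathcal G(v)|\le6.1\sum_i\mathbb E|g_i|^3+\mathbb E|WU|+\sum_i\mathbb E|g_i(U-U_i)|.
$$

Take $g_i=(-\log P(X_i)-H(P))/\sqrt{nV(P)}$, so that $|g_i|\le C/\sqrt n$. Let $\xi_i$ be the indicator vector of $X_i$ minus $P$, and let $\Sigma=\sum_i\xi_i=n(T-P)$. For either sign, put

$$
U=\pm\frac{K\|\Sigma\|^2}{n^{3/2}\sqrt{V(P)}},\qquad U_i=\pm\frac{K\|\Sigma-\xi_i\|^2}{n^{3/2}\sqrt{V(P)}}.
$$

We have $\mathbb E\|\Sigma\|^4\le Cn^2$ and $|U-U_i|\le Cn^{-3/2}(1+\|\Sigma\|)$. Hence all three error terms are at most $C/\sqrt n$. By (8), the variable $(Z-nH(P))/\sqrt{nV(P)}$ lies between the two versions of $W+U$. Therefore

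$$
\sup_v\Bigl|\Pr\bigl\{Z\le nH(P)+v\sqrt{nV(P)}\bigr\}-\mathcal G(v)\Bigr|\le C/\sqrt n. \tag{9}
$$

Since $\mathcal G'(z)>0$, choosing $b$ and then $n_0$ large gives (a). It also gives $\Pr\{Z>t_n(P)-b\}\ge\varepsilon+n^{-1/2}$. Thus $\mathbb E[\gamma\mathbf 1\{Z>t_n(P)-b\}]\ge n^{-1/2}$, which proves (c). By (9), every unit interval has probability at most $B/\sqrt n$ under $Z$. Summing over the intervals $(\tau-j-1,\tau-j]$, $j\ge0$, proves (b). ∎

Take $Z=-\log P^n(X^n)$. Parts (a) and (b), with $\gamma=\mathbf 1\{Z\le t_n(P)+b\}$ and $s=1-\alpha$, give the upper bound in (2). Part (c) and $\gamma^\alpha\ge\gamma$ give the lower bound. So (2) is uniform on $\Theta$.

By (4) and (7), the statistic $Z=nH(T)$ also satisfies (8), with $K$ depending only on $\Theta$.

## Appendix D. Proof of Theorem 3

For a type $T$, put

$$
S_n(T)\triangleq\frac1{\sqrt n}\Bigl(\max_{P\in\Theta}[nF_P(T)-t_n(P)]-n\Delta\Bigr).
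$$

For $Q\in\Theta$, (6) gives $F_P(T)=F_P(Q)+\langle T-Q,f_{P,Q}\rangle-(1+\frac1\lambda)D(T\|Q)$. With $W_n=\sqrt n(T-Q)$, it follows that

$$
S_n(T)=\max_{P\in\Theta}\Bigl[\sqrt n\,(\delta(P,Q)-\Delta)+\langle W_n,f_{P,Q}\rangle-z\sqrt{V(P)}\Bigr]-\bigl(1+\tfrac1\lambda\bigr)\sqrt n\,D(T\|Q). \tag{10}
$$

*Converse part.* Fix $r<\kappa$ and choose $Q$ with $\kappa_Q>r$. Under $Q^n$, the vector $W_n$ converges in law to $W_Q$. The last term of (10) tends to zero in probability, by (4) and (7). Restricting the maximum to $M_Q$ gives

$$
\limsup_nQ^n\{S_n(T_x)\le r\}\le\Pr\{Y_Q\le r\}<1-\varepsilon.
$$

By (5), for large $n$ every $(\Theta,\varepsilon)$-code serves a type with $S_n(T)>r$. Lemma 1(a) and (2) give $R_n\ge n\Delta+r\sqrt n-O(\log n)$.

*Direct part.* Fix $r>\kappa$, and set $Y_Q=-\infty$ when $M_Q=\emptyset$. We first note that

$$
\Pr\{Y_Q<r\}>1-\varepsilon\qquad\text{for all }Q\in\Theta. \tag{11}
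$$

Indeed, if $M_Q\ne\emptyset$, then $Y_Q$ is a continuous function of a Gaussian vector, so its law has connected support. If (11) failed, $(\kappa_Q,r)$ would be a gap in that support with positive mass on both sides.

We claim that $Q^n\{S_n(T_x)\le r\}\ge1-\varepsilon$ for all $Q\in\Theta$ once $n$ is large. Otherwise this fails along a subsequence for sources $Q_n\to Q$. The central limit theorem for bounded triangular arrays gives $W_n=\sqrt n(T-Q_n)\to W_Q$ in law. By Skorokhod's representation, we may take the convergence to be almost sure.

Apply (10) with $Q_n$, and consider any subsequence along which the maximizers $P_n$ converge to some $P$. If $P\notin M_Q$, the bracket tends to $-\infty$. If $P\in M_Q$, its first term is nonpositive, and the other terms converge to a value at most $Y_Q$. Hence $\limsup S_n\le Y_Q$ almost surely. Fatou's lemma and (11) now contradict the choice of $Q_n$, which proves the claim.

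Lemma 1(b) with $\mathcal A=\{T:S_n(T)\le r\}$ therefore gives a $(\Theta,\varepsilon)$-code. Its cost under $P\in\Theta$ is at most $t_n(P)+n\Delta+r\sqrt n+O(\log n)$, since $t_n(P)$ grows linearly and uniformly on $\Theta$. Use (2) and let $r\downarrow\kappa$. ∎

## Appendix E. Proof of Theorem 4

Let $n$ be large. Let $\mathcal N\subset\Theta$ be an $n^{-1/2}$-separated set of the largest size $N=N(\Theta,n^{-1/2})$. Every point of $\Theta$ is within $n^{-1/2}$ of $\mathcal N$.

A ball of radius $jn^{-1/2}$ contains at most $(2j+1)^k$ points of any $n^{-1/2}$-separated set $\mathcal S$. Consequently,

$$
\sum_{Q\in\mathcal S}e^{-\sqrt n\|Q-v\|}\le C\qquad\text{for all }v\in\mathbb R^k. \tag{12}
$$

### A. Converse Part

Fix a $(\Theta,\varepsilon)$-code, with $w$ as in Theorem 1. Put $\omega_P(x)=e^{-nD(T_x\|P)}$. By (7) and (12), $\sum_{P\in\mathcal N}\omega_P(x)\le C$ for every $x$. Hence some $P\in\mathcal N$ satisfies

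$$
\sum_xw(x)\omega_P(x)\le C/N.
$$

By (4), $\omega_P(x)/P^n(x)=e^{nH(T_x)}$. Lemma 2(c) gives

$$
\sum_x\gamma(x)P^n(x)^\alpha\omega_P(x)^{1-\alpha}=\mathbb E_{P^n}\bigl[\gamma\,e^{(1-\alpha)nH(T)}\bigr]\ge c\,n^{-1/2}e^{(1-\alpha)t_n(P)}.
$$

Substituting both bounds into (3), we obtain

$$
L_\lambda(\Phi_n|P^n)\ge t_n(P)-\frac{1+\lambda}{2\lambda}\log n+\log N-C.
$$

By (2), $R_n\ge\log N-C$. This argument did not use $\lambda<\lambda^*(\Theta)$.

### B. Direct Part

Fix $\mu,\nu$ with $\lambda<\mu<\nu<\lambda^*(\Theta)$. The encoder will compare the empirical entropy with the following Moreau-type envelope of the known-source thresholds:

$$
g(T)\triangleq\min_{P\in\Theta}\Bigl[t_n(P)+\frac n\mu D(T\|P)\Bigr].
$$

*Step 1: the envelope.* We show that, for some constant $K$,

$$
g(T)\ge t_n(Q)-K-Kn\|T-Q\|^2\qquad\text{for all }Q\in\Theta\text{ and all }T. \tag{13}
$$

Let $P\in\Theta$, $r=\sqrt n\|P-Q\|$ and $s=\sqrt n\|T-Q\|$. Since $\nu<\lambda^*(\Theta)$ and $\sqrt V$ is Lipschitz,

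$$
t_n(P)-t_n(Q)\ge-\frac n\nu D(Q\|P)-Cr.
$$

By (6), $nD(T\|P)\ge nD(Q\|P)-Crs$. With (7), these give

$$
t_n(P)+\frac n\mu D(T\|P)-t_n(Q)\ge\frac12\Bigl(\frac1\mu-\frac1\nu\Bigr)r^2-C(1+s)r.
$$

Minimizing the right side over $r$ proves (13).

*Step 2: the accepted set.* Choose $\rho>0$ so that the closed $\rho$-neighborhood $\Theta'$ of $\Theta$ in the simplex is regular. Under $Q\in\Theta$, the statistic $Z_Q=nH(T)+Kn\|T-Q\|^2$ satisfies (8) with a constant independent of $Q$. Let $b$ be the corresponding constant of Lemma 2, and put

$$
A\triangleq\{x:\ T_x\in\Theta',\ nH(T_x)\le g(T_x)+K+b\}.
$$

By (13), $x\notin A$ implies $T_x\notin\Theta'$ or $Z_Q(x)>t_n(Q)+b$. Thus, for large $n$ and all $Q\in\Theta$,

$$
Q^n(A^{\rm c})\le\frac1{n\rho^2}+\varepsilon-\frac1{\sqrt n}\le\varepsilon.
$$

*Step 3: the lengths.* Let $\mathcal M$ be a maximal $n^{-1/2}$-separated subset of $\Theta'$. Partition $A$ into sets $A_Q$, $Q\in\mathcal M$, with $\|T_x-Q\|\le n^{-1/2}$ on $A_Q$. Empty sets are ignored. For $x\in A_Q$, define

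$$
\tau_Q\triangleq\max_{x'\in A_Q}nH(T_{x'}),\qquad u(x)\triangleq\tau_Q-nH(T_x),\qquad d_Q\triangleq\sqrt n\operatorname{dist}(Q,\Theta).
$$

Lemma 2(b), applied to $\Theta'$, gives for each fixed $s>0$

$$
\sum_{x\in A_Q}Q^n(x)e^{-su(x)}\le C/\sqrt n. \tag{14}
$$

For each $Q\in\mathcal M$ there is $P\in\mathcal N$ with $\sqrt n\|Q-P\|\le d_Q+1$. So (12) yields $\sum_{Q\in\mathcal M}e^{-d_Q}\le CN$. Hence, for a small constant $c_0$, the weights

$$
w(x)\triangleq c_0\frac{\sqrt n}N\,Q^n(x)\,e^{-d_Q-u(x)/2},\qquad x\in A_Q,
$$

sum to at most one.

Encode $x\notin A$ by the bit 1. Encode $x\in A$ by 0 followed by a prefix codeword of $\lceil-\log_2w(x)\rceil$ bits. By Step 2, this is a $(\Theta,\varepsilon)$-code. On $A_Q$, (4) and (7) give $-\log Q^n(x)\le\tau_Q-u(x)+C$. Therefore

$$
\ell(x)\le\log\frac N{\sqrt n}+\tau_Q+d_Q-\frac{u(x)}2+C. \tag{15}
$$

*Step 4: the moment.* Fix $P\in\Theta$ and $Q\in\mathcal M$, and let $r=\sqrt n\|Q-P\|$. Note that $d_Q\le r$. For $x\in A_Q$ we have $n|\langle T_x-Q,\log(Q/P)\rangle|\le Cr$. By (6), (7) and the definition of $A$,

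$$
P^n(x)\le Q^n(x)e^{-nD(Q\|P)+Cr},\qquad \tau_Q\le t_n(P)+\frac n\mu D(Q\|P)+C(1+r).
$$

Combine these with (15), and apply (14) with $s=\lambda/2$:

$$
\sum_{x\in A_Q}P^n(x)e^{\lambda\ell(x)}\le\frac C{\sqrt n}\Bigl(\frac N{\sqrt n}\Bigr)^{\lambda}e^{\lambda t_n(P)}\exp\Bigl\{-\Bigl(1-\frac\lambda\mu\Bigr)nD(Q\|P)+Cr\Bigr\}.
$$

Since $\lambda<\mu$ and $nD(Q\|P)\ge r^2/2$, the last factor is at most $Ce^{-r}$. By (12), its sum over $Q\in\mathcal M$ is bounded. The sequences outside $A$ add at most $2^\lambda$, which is absorbed because $t_n(P)\ge cn$. Thus

$$
L_\lambda(\Phi_n|P^n)\le t_n(P)-\frac{1+\lambda}{2\lambda}\log n+\log N+C
$$

for all $P\in\Theta$. Comparing with (2) completes the proof. ∎

## Appendix F. Proofs of Theorems 5 and 6

### A. Lemmas

**Lemma 3.** Let $S\subset\mathbb R^2$ be compact. Suppose that $f:S\to\mathbb R$ satisfies $|f(y)-f(y')|\le K\|y-y'\|^2$ for all $y,y'\in S$. Then $f(S)$ has measure zero.

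*Proof.* The part of $S$ in a square of side $\rho$ is mapped into an interval of length $2K\rho^2$. So $f$ maps null sets to null sets. By Lebesgue's density theorem, it suffices to treat the density points of $S$.

Fix an integer $m\ge1$ and a density point $y$. Let $y'\in S$ and $\rho=\|y-y'\|>0$. If $\rho$ is small enough, every ball of radius $\rho/m$ centered on the segment $[y,y']$ meets $S$. We can then pass from $y$ to $y'$ within $S$ in $m$ steps of length at most $3\rho/m$. Hence

$$
|f(y)-f(y')|\le(9K/m)\|y-y'\|^2. \tag{16}
$$

Let $S_j$ be the set of $y\in S$ for which (16) holds for all $y'\in S$ with $\|y-y'\|<1/j$. These sets are compact and increasing, and their union contains every density point.

Cover $S_j$ by at most $C\rho^{-2}$ grid squares of side $\rho<1/(2j)$, where $C$ depends only on $S$. By (16), $f(S_j)$ has measure at most $18KC/m$. The same bound holds for the increasing union of the sets $f(S_j)$. Let $m\to\infty$. ∎

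**Lemma 4.** There is a map $\zeta:[0,1]\to\mathbb R^3$ such that, for all $s,s'$,

$$
c|s-s'|^{1/2}\le\|\zeta(s)-\zeta(s')\|\le C|s-s'|^{1/2}.
$$

*Proof.* To the edge from $0$ to $(1,0,0)$, attach the cell

$$
\mathcal K=\bigl\{y:\ |y_2|,|y_3|\le\tfrac12\min(y_1,1-y_1)\bigr\}.
$$

By scaling and lattice isometries, attach a cell to each edge of any lattice $\rho\mathbb Z^3$. Cells of distinct edges with a common endpoint meet only at that endpoint. Each cell is within sup-distance $\rho/4$ of its edge, so cells of disjoint edges are at least $\rho/2$ apart.

Let $m=256$. Let $\Gamma$ be the first 510 steps of the zigzag path through $\{0,\dots,22\}^2$ that starts at the origin. Walk from $0$ to $(m,0,0)$ along the first axis, with a detour for each even $i\in\{64,\dots,190\}$. The detour replaces the step from $i$ to $i+1$: follow $\Gamma$ in the plane $y_1=i$, step to the plane $y_1=i+1$, and follow $\Gamma$ backward.

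This path is self-avoiding and has $256+64\cdot1020=m^2$ edges. All its cells lie in $m\mathcal K$. This is clear for edges on the axis, and the other cells lie in $[63,192]\times[-1,23]^2\subset m\mathcal K$.

Start from the unit edge, and repeatedly replace every edge by a scaled copy of this path. The cells are nested. By induction, stage $j$ is a self-avoiding path with $m^{2j}$ edges in $m^{-j}\mathbb Z^3$. Traverse each edge in time $m^{-2j}$. The paths converge uniformly to a map $\zeta$ that sends each such time interval into the cell of its edge.

Given $s\neq s'$, choose $j\ge1$ with $2m^{-2j}<|s-s'|\le2m^{-2(j-1)}$. At stage $j$, the times $s,s'$ belong to disjoint edges, so $\|\zeta(s)-\zeta(s')\|\ge m^{-j}/2$. At stage $j-1$, the times between them are covered by at most three consecutive intervals. So the distance is at most $3m^{-(j-1)}\operatorname{diam}\mathcal K$. ∎

We also need local coordinates. Consider a face of the simplex with $j\ge2$ letters. In its relative interior, the gradient of $H$ along the face vanishes only at the uniform distribution of that face. Near any other interior point $P_0$, the inverse function theorem gives an affine map $y$ into $\mathbb R^{j-2}$, with $y(P_0)=0$, such that

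$$
P\mapsto(y(P),H(P)) \tag{17}
$$

is bi-Lipschitz onto a neighborhood of $(0,H(P_0))$.

### B. Proof of Theorem 5

Suppose that $\lambda^*(\Theta)>0$. Let $U$ be a compact subset of the relative interior of a face. By (1), and by (7) on that face,

$$
|H(P)-H(Q)|\le C\|P-Q\|^2\qquad(P,Q\in\Theta\cap U). \tag{18}
$$

(a) Remove the finitely many distributions that are uniform on their supports. Every remaining point has a compact neighborhood $U$ in its face on which (17) and (18) apply. For $P,Q\in\Theta\cap U$,

$$
|H(P)-H(Q)|\le C\|y(P)-y(Q)\|^2+C|H(P)-H(Q)|^2.
$$

Shrink $U$ until $C|H(P)-H(Q)|\le1/2$ on it. Then $|H(P)-H(Q)|\le2C\|y(P)-y(Q)\|^2$. So on $\Theta\cap U$ the entropy is a function of $y\in\mathbb R^{j-2}\subseteq\mathbb R^2$, and Lemma 3 shows that $H(\Theta\cap U)$ is null. Countably many such neighborhoods cover the remaining points.

(b) For a regular family, (18) holds on all of $\Theta$. Cut a curve of length $l$ into $m$ pieces of equal length. The entropies of its endpoints differ by at most $Cl^2/m$. Let $m\to\infty$, and apply this to every subcurve.

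(c) If $\lambda^*(\Theta)=0$, the redundancy is linear by Theorem 3. Otherwise, cover $\Theta$ by $N(\Theta,n^{-1/2})$ balls of radius $n^{-1/2}$. By (18), the entropies of the members in one ball lie in an interval of length $C/n$. Since $H(\Theta)$ has positive measure, $N(\Theta,n^{-1/2})\ge cn$. Apply the lower bound of Theorem 4. ∎

### C. Proof of Theorem 6

By Theorems 4 and 5(c), it suffices to construct the families with $\lambda^*(\Theta)>\lambda$ and $N(\Theta,n^{-1/2})\le Cn$.

(a) Choose $P_0$ of full support with $H(P_0)=h$. It is not uniform, so (17) has a local inverse $\Psi$. Since $k\ge5$, we may regard $\mathbb R^3$ as a subspace of $\mathbb R^{k-2}$. For small $\beta>0$, put

$$
P^{(s)}\triangleq\Psi\bigl(\beta\zeta(s),\ h+\beta^3(s-\tfrac12)\bigr),\qquad \Theta\triangleq\{P^{(s)}:0\le s\le1\}.
$$

This is a regular arc, and $H(P^{(s)})=h+\beta^3(s-\frac12)$. By (7) and Lemma 4, with $c$ independent of $\beta$,

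$$
D(P^{(s)}\|P^{(s')})\ge c\beta^2|s-s'|=\frac c\beta\,\bigl|H(P^{(s)})-H(P^{(s')})\bigr|.
$$

So $\lambda^*(\Theta)\ge c/\beta$, which exceeds any given value when $\beta$ is small. Also $\|P^{(s)}-P^{(s')}\|\le C|s-s'|^{1/2}$, which gives $N(\Theta,n^{-1/2})\le Cn$.

(b) Apply the construction in (a) on $k-1$ letters. By compactness, $I$ splits into non-overlapping closed intervals $I_1,\dots,I_J$, listed from right to left, with the following property. Each $I_j$ lies in the interior of $H(\Gamma_j)$ for one such arc $\Gamma_j$ with $\lambda^*(\Gamma_j)\ge2\lambda$.

For a distribution $P$ on $k-1$ letters and $\eta\in(0,1)$, let $P_\eta\triangleq((1-\eta)P,\eta)$. Write $h_2$ and $d_2$ for the binary entropy and divergence. Then

$$
H(P_\eta)=(1-\eta)H(P)+h_2(\eta),\qquad D(Q_\eta\|P_{\eta'})=(1-\eta)D(Q\|P)+d_2(\eta\|\eta'). \tag{19}
$$

Choose $\eta_1,\dots,\eta_J>0$ successively, each so small that:

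- the entropies of $\{P_{\eta_j}:P\in\Gamma_j\}$ cover $I_j$;
- $d_2(\eta_i\|\eta_j)\ge2\lambda\log k$ for all $i<j$.

Put $\Theta_j\triangleq\{P_{\eta_j}:P\in\Gamma_j,\ H(P_{\eta_j})\in I_j\}$ and $\Theta\triangleq\bigcup_j\Theta_j$. This family is regular, $H(\Theta)=I$, and $N(\Theta,n^{-1/2})\le Cn$.

Let $Q\in\Theta_i$ and $P\in\Theta_j$ with $H(Q)>H(P)$. The ordering of the intervals forces $i\le j$. If $i=j$, then (19) shows that the ratio in (1) equals the corresponding ratio in $\Gamma_j$, which is at least $2\lambda$. If $i<j$, then

$$
D(Q\|P)\ge2\lambda\log k\ge2\lambda[H(Q)-H(P)].
$$

Hence $\lambda^*(\Theta)\ge2\lambda$. ∎
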